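\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fT}{\mathfrak T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[Positive boundary delay equations]{Well-posedness and stability of positive boundary delay equations beyond admissible control operators}
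\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study positive boundary delay equations on Banach lattices, with $L^p$ histories and a delay measure of finite variation that has no mass at zero. We show that three open-loop conditions imply the generation of a positive C$_0$-semigroup. They require neither admissibility of the boundary control operator nor regularity, and they are necessary if $p=1$ or if the delay measure vanishes near zero. When the output operator has finite rank, finitely many open-loop estimates characterize generation for every such delay measure and every $1\le p<\infty$. For $1<p<\infty$, admissibility of the control and output operators suffices for all systems with a given boundary space exactly when that space is lattice isomorphic to an $L^p$-space. We also determine the growth bound for outputs of finite rank and, under our conditions, for $L^p$ boundary spaces. As an application, we find all positive delay measures for which a heat equation on $L^1$ with delayed Dirichlet feedback is well-posed.
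\end{abstract}

\maketitle

\section{Introduction}

Boundary feedback for a partial differential equation usually acts with a delay, since the measured signal has to be transmitted or averaged before it is used. Equations with interior delays are commonly treated as Cauchy problems on the product of the state space with a space of histories \cite{BP}. In that setting, necessary conditions for generation go back to \cite{KS}, and integrated semigroups were used in \cite{Ka}. For delays in the boundary condition, the usual tool is the Weiss--Staffans feedback theorem \cite{BKR,BBH,HMR}. See \cite{Ai} for a different approach in Hilbert spaces.

El Gantouh and Liu \cite{EL} introduced the \emph{boundary delay equation}
\begin{equation}\label{BDE}
z'(t)=A_mz(t),\qquad Gz(t)=L(x_t),\qquad x(t)=Pz(t),\qquad t>0.
\end{equation}
Here the state $z$ lies in a Banach lattice $X$, the output $x$ lies in a Banach lattice $V$, and the history $x_t$ is an $L^p$-function. Let $A=A_m|_{\ker G}$ and let $B$ be the boundary control operator. Their main theorem \cite[Thm.~4.1]{EL} gives a positive C$_0$-semigroup when the data are positive, the triple $(A,B,P)$ is $L^p$-well-posed and weakly regular with zero feedthrough, and a spectral radius condition holds. They deduce uniform exponential stability from a spectral criterion when both $X$ and $V$ are $L^p$-spaces \cite[Cor.~4.2]{EL}.

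El Gantouh and Mahinzaeim \cite{EM} extended this theory to boundary-coupled positive systems. They also gave a second approach through inverse resolvent estimates and a sharper test on Hilbert lattices. The input-output estimate, which is part of $L^p$-well-posedness, is known to be automatic for positive systems in some cases. Barbieri and Engel \cite{BE} treat finite-dimensional $V$, as well as AM- and AL-spaces when one of the two operators is bounded. El Gantouh, Zheng and Zhu \cite{EZZ} treat systems for which $\la R(\la,A_{-1})B$ is bounded, which makes $B$ $L^1$-admissible.

The feedback approach treats the plant and the delay as two separately well-posed systems. This is more than \eqref{BDE} needs, because the plant only receives signals that have passed through $L$. For example, the heat equation on $L^1$ with Dirichlet control and a point sensor is not $L^p$-well-posed for any $p$, yet many distributed delays lead to a semigroup. We therefore estimate the plant and the delay together. Under the positivity and standing assumptions of \cite{EL}, recalled in Assumption~\ref{ass}, we prove the following.

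\begin{enumerate}
\item Three open-loop conditions imply generation. They involve neither admissibility of $B$ nor regularity, and they follow from the hypotheses of \cite[Thm.~4.1]{EL}. They are also \emph{necessary} if $p=1$ or if the delay measure vanishes near zero (Theorem~\ref{T1}).
\item If $P$ has finite rank $n$, then generation is \emph{equivalent} to an output estimate together with bounds on the first $n+1$ terms of the Dyson--Phillips expansion. There is no further restriction on $X$, $V$, $p$ or the delay (Theorem~\ref{T2}).
\item For $1<p<\infty$, admissibility of $B$ and $P$ implies generation for all systems with boundary space $V$ if and only if $V$ is lattice isomorphic to an $L^p$-space (Theorem~\ref{T3}).
\item The spectral criterion, with the growth bound of $A$ in place of its spectral bound, characterizes uniform exponential stability for an arbitrary Banach lattice $X$ in two cases: $V$ is an $L^p$-space and the conditions in (1) hold, or $P$ has finite rank and the equation is well-posed (Theorem~\ref{T4}).
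\end{enumerate}

In place of feedback theory we use Arendt's theorem on resolvent positive operators \cite{Ar}, which reduces generation to an a priori estimate. We also use Weis's convolution inequality \cite{We} (see also \cite{MS}) and Tzafriri's characterization of $L^p$-spaces \cite[Sect.~1.b]{LT}.

Section~\ref{S2} fixes the setting, and Section~\ref{S3} develops the open-loop operators. The main results are proved in Section~\ref{S4} and applied to the heat equation in Section~\ref{S5}. Appendix~\ref{App} contains the construction needed for Theorem~\ref{T3}.

\section{Notation and Problem Statement}\label{S2}

\subsection{Notation and Terminology}
Banach lattices are real, and spectral notions refer to their complexifications. We write $r(S)$ for the spectral radius, $R(\la,A)$ for the resolvent and $\omega_0(A)$ for the growth bound. Throughout, $1\le p<\infty$ and $1/p+1/p'=1$. The space $L^p_\la(J;E)$ has the norm $\|e^{-\la\cdot}w\|_{L^p(J;E)}$. We write $V\cong L^p$ if $V$ is lattice isomorphic to $L^p(\Omega)$ for some measure space $\Omega$. This includes all finite-dimensional lattices.

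For a Banach space $E$, let $\cS(E)$ be the space of functions in $C^\infty(\R;E)$ that vanish on some left half-line. Let $\cS_0(E)$ consist of those that vanish on $(-\infty,0]$. By $\cR$ we denote the set of nonnegative $\rho\in C_c^\infty((0,1))$ with integral one, and $\rho\to\delta_0$ means that the supports shrink to $0$. A hat denotes the Laplace transform.

\subsection{Positive and resolvent positive operators}
For a positive operator $S$ on a Banach lattice,
\begin{equation}\label{neumann}
\sup_m\Big\|\sum_{k=0}^mS^k\Big\|<\infty\quad\Longrightarrow\quad r(S)<1.
\end{equation}
Indeed, $r(S)\le1$, the resolvent $R(t,S)$ stays bounded as $t\downarrow1$, and $r(S)\in\sigma(S)$.

An operator $\cA$ on a Banach lattice is \emph{resolvent positive} if $R(\la,\cA)$ exists and is positive for all large real $\la$. Arendt's theorem states that a densely defined resolvent positive operator generates a once integrated semigroup. Consequently, classical solutions of $\zeta'=\cA\zeta$, $\zeta(0)=\xi$ are unique, and they exist for $\xi\in D(\cA^2)$; see \cite{Ar} and \cite[Sects.~3.2 and 3.11]{ABHN}.

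\begin{lemma}\label{apriori}
Let $\cA$ be densely defined and resolvent positive. Suppose that there are $\delta,C>0$ such that $\|\zeta(t)\|\le C\|\xi\|$ for all $t\in[0,\delta]$ and $\xi\in D(\cA^2)$. Then $\cA$ generates a positive C$_0$-semigroup.
\end{lemma}

\begin{proof}
For $\xi\in D(\cA^3)$, the function $\cA\zeta$ is the solution with initial value $\cA\xi$. Hence the estimate also holds in the graph norm, for which $D(\cA^3)$ is dense in $D(\cA)$. So every $\xi\in D(\cA)$ has a classical solution on $[0,\delta]$ and, by concatenation, on $\R_+$. An operator with nonempty resolvent set and unique classical solutions for all data in its domain is a generator \cite[Thm.~II.6.7]{EN}. The semigroup is positive because the resolvent is.
\end{proof}

\subsection{Problem Statement}
Let $X,V$ be Banach lattices and $h>0$. Let $A_m$ be closed and densely defined on $X$, give $D(A_m)$ the graph norm, and let $G,P\in\cL(D(A_m),V)$. The following assumption is in force throughout, and a \emph{system} means data satisfying it.

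\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] $G$ is onto, and $A:=A_m|_{\ker G}$ generates a positive C$_0$-semigroup $T$.
\item[(ii)] The Dirichlet operator $D_\la:=(G|_{\ker(\la-A_m)})^{-1}$ is positive for large $\la$, and $Pf\ge0$ for $0\le f\in D(A_m)$.
\item[(iii)] $L\varphi=\int_{(0,h]}\mu(ds)\varphi(-s)$, where $\mu$ is a Borel measure on $(0,h]$ whose values are positive operators on $V$ and whose variation $|\mu|$ is finite.
\end{itemize}
\end{assumption}

This is the setting of \cite{EL}, where $L$ is written as a Stieltjes integral and left continuity of the integrator excludes mass at zero delay. By \cite{Gr}, $D_\la\in\cL(V,D(A_m))$ for $\la>\omega_0(A)$, and
\[
D_\la-D_\beta=(\beta-\la)R(\la,A)D_\beta .
\]
Thus $D_\la$ and $PD_\la$ are positive and decreasing in $\la>\omega_0(A)$, and $D_\la v\to0$ in $X$ as $\la\to\infty$. Put $(e_\la v)(\theta):=e^{\la\theta}v$ and
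\[
H(\la):=PD_\la Le_\la=PD_\la\hat\mu(\la)\in\cL(V).
\]
Since $\mu$ has no mass at zero, $\|\hat\mu(\la)\|\to0$ and $\|H(\la)\|\to0$ as $\la\to\infty$.

With $x_t(\theta)=x(t+\theta)$ and $\zeta(t)=(z(t),x_t)$, equation \eqref{BDE} becomes $\zeta'=\fA\zeta$ on the space $\cX_p:=X\times L^p(-h,0;V)$, where
\begin{gather*}
\fA(f,\varphi):=(A_mf,\varphi'),\\
D(\fA):=\{(f,\varphi)\in D(A_m)\times W^{1,p}(-h,0;V):\ Gf=L\varphi,\ \varphi(0)=Pf\}.
\end{gather*}
The problem is to decide when $\fA$ generates a C$_0$-semigroup $\fT$, and to find its growth bound.

\section{Preliminary results on the open-loop system}\label{S3}

\subsection{Smooth inputs}
For $g\in\cS(X)$ put $(T*g)(t):=\int_0^\infty T(s)g(t-s)\,ds$. Then $T*g\in\cS(D(A))$ and $A(T*g)=T*g'-g$.

\begin{lemma}\label{open}
Let $u\in\cS(V)$ and $g\in\cS(X)$. The problem $z'=A_mz+g$, $Gz=u$ has exactly one solution in $\cS(D(A_m))$. It is $z=T*g+\Phi u$, where, for any $\la>\omega_0(A)$,
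\begin{equation}\label{Phi}
\Phi u:=D_\la u+T*\big(D_\la(\la u-u')\big).
\end{equation}
The map $\Phi$ is positive and causal, and it commutes with translations and with convolution by scalar Radon measures on $[0,\infty)$. If $u$ and all its derivatives are $O(e^{\omega t})$ with $\omega>\omega_0(A)$, then the same holds for $\Phi u$ in $D(A_m)$, and $\widehat{\Phi u}(\la)=D_\la\hat u(\la)$ for $\la>\omega$.
\end{lemma}

\begin{proof}
The function $z$ is a solution if and only if $w=z-D_\la u$ has values in $D(A)$ and satisfies $w'=Aw+g+D_\la(\la u-u')$. This gives existence, uniqueness and \eqref{Phi}. For $a:=R(\la,A)D_\la u$ we have $T*a'=a+T*(Aa)$. Therefore
\begin{equation}\label{RPhi}
R(\la,A)\Phi u=a+T*(\la a-a')=T*(D_\la u).
\end{equation}
Multiplying by $\la$ and letting $\la\to\infty$ shows that $\Phi$ is positive. Causality, the commutation properties and the growth estimate follow from \eqref{Phi}. Finally, the transform of $z=\Phi u$ satisfies $A_m\hat z(\la)=\la\hat z(\la)$ and $G\hat z(\la)=\hat u(\la)$.
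\end{proof}

By \eqref{RPhi}, $\Phi$ is the usual input map of the control operator $B=(\la-A_{-1})D_\la$. Consider the estimates
\begin{align}
\|PT(\cdot)f\|_{L^p(0,\tau;V)}&\le C_\tau\|f\|,&&f\in D(A),\label{admP}\\
\|(\Phi u)(\tau)\|&\le C_\tau\|u\|_{L^p(0,\tau;V)},&&u\in\cS_0(V),\label{admB}\\
\|P\Phi u\|_{L^p(0,\tau;V)}&\le C_\tau\|u\|_{L^p(0,\tau;V)},&&u\in\cS_0(V),\label{admF}
\end{align}
for all $\tau>0$. The first says that $P$ is \emph{$L^p$-admissible}, and the second that $B$ is. The triple $(A,B,P)$ is \emph{$L^p$-well-posed} if all three hold. By density, these notions agree with those in \cite{EL}. None of them is assumed unless stated.

We now combine the plant with the delay. On $\cS(V)$ define
\[
Mw:=\mu*w,\qquad Z:=\Phi M,\qquad K:=P\Phi M.
\]
These maps are positive and causal, and they have the commutation properties of $\Phi$. The transfer function of $K$ is $H$. The operator $M$ is also bounded on $L^p(\R;V)$. We often use that $|u|\le u_1$ with $u,u_1\in\cS(V)$ implies $|\Phi u|\le\Phi u_1$ and $|P\Phi u|\le P\Phi u_1$.

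\subsection{Closing the loop}

\begin{lemma}\label{respos}
The operator $\fA$ is densely defined and resolvent positive.
\end{lemma}

\begin{proof}
Let $\la$ be so large that $\|H(\la)\|<1$. Given $(g,\psi)\in\cX_p$, put $\psi_\la(\theta):=\int_\theta^0e^{\la(\theta-s)}\psi(s)\,ds$. The equation $(\la-\fA)(f,\varphi)=(g,\psi)$ is equivalent to
\begin{equation}\label{resolvent}
\begin{gathered}
\varphi=e_\la v+\psi_\la,\qquad f=R(\la,A)g+D_\la L\varphi,\\
v=(I-H(\la))^{-1}\big(PR(\la,A)g+PD_\la L\psi_\la\big).
\end{gathered}
\end{equation}
This defines a bounded positive inverse.

For density, take $f\in D(A)$ and $\varphi\in C_c^\infty((-h,0);V)$. Put $v_\la:=(I-H(\la))^{-1}(Pf+PD_\la L\varphi)$, which stays bounded as $\la\to\infty$. The pair
\[
\big(f+D_\la L\varphi+D_\la\hat\mu(\la)v_\la,\ \varphi+e_\la v_\la\big)
\]
belongs to $D(\fA)$ and tends to $(f,\varphi)$.
\end{proof}

Let $\xi=(f,\varphi)\in\cX_p$ and $\rho\in\cR$. Extend $\varphi$ by zero outside $[-h,0)$. The boundary input produced by this history is $N\varphi:=\one_{[0,\infty)}M\varphi$. Define elements of $\cS_0(D(A_m))$ by
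\begin{equation}\label{zk}
z_0:=T*(\rho f)+\Phi(\rho*N\varphi),\qquad z_{k+1}:=ZPz_k\quad(k\ge0).
\end{equation}
These are mollified Dyson--Phillips terms: $z_k$ is the part of the state that has been measured and fed back $k$ times. Each is obtained by solving open-loop problems. They depend linearly and positively on $\xi$, and $Pz_k=K^kPz_0$.

\begin{lemma}\label{loop}
Let $\zeta$ be a classical solution with $\zeta(0)=\xi$ or, if $\fA$ is a generator, any orbit $\fT(\cdot)\xi$. Then $\zeta(t)=(z(t),x_t)$ with $x=\varphi+y$ and $y\in L^p_{loc}(\R_+;V)$. Extend $z$ and $y$ by zero to $t<0$. For every $\rho\in\cR$,
\begin{equation}\label{loopeq}
\rho*z=z_0+Z(\rho*y),\qquad \rho*y=Pz_0+K(\rho*y).
\end{equation}
If $\fA$ is a generator and $\xi\ge0$, then for every $m$,
\begin{equation}\label{dom}
\sum_{k=0}^mz_k\le\rho*z,\qquad\sum_{k=0}^mPz_k\le\rho*y.
\end{equation}
\end{lemma}

\begin{proof}
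The second component of a classical solution solves the transport equation with boundary value $Pz(t)$. It therefore equals $x_t$ with $y=Pz$. The function $w=\rho*z$ lies in $\cS(D(A_m))$ and satisfies
\[
w'=A_mw+\rho f,\qquad Gw=\rho*N\varphi+M(\rho*y).
\]
Lemma~\ref{open} gives the first identity in \eqref{loopeq}, and applying $P$ gives the second. If $\fA$ is a generator, then $z$ and $y$ depend continuously on $\xi$, in $C([0,t];X)$ and $L^p(0,t;V)$ respectively. By \eqref{Phi}, both identities extend to all $\xi\in\cX_p$.

For $\xi\ge0$ we have $w\ge0$ by Lemma~\ref{respos}. Iterating $w=z_0+ZPw$ gives $w=\sum_{k\le m}z_k+(ZP)^{m+1}w$, and \eqref{dom} follows.
\end{proof}

\subsection{Two classes of loop operators}
The next lemma is Weis's convolution inequality \cite{We}, applied after mollification.

\begin{lemma}\label{weis}
Let $V\cong L^p$. There is a constant $c_V$ such that, for $\la>\omega_0(A)$ and $j\ge1$, the operator $K^j$ extends to $L^p_\la(\R;V)$ with norm at most $c_V\|H(\la)^j\|$.
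\end{lemma}

\begin{proof}
We may assume that $V=L^p(\Omega)$. For $g\in L^p(\R;V)$ let $[g]:=(\int|g(t)|^p\,dt)^{1/p}\in V$. Then $\|[g]\|_V=\|g\|_p$. Moreover $[Sg]\le S[g]$ for every positive operator $S$ on $V$, because $[g]$ is the supremum of $\int a(t)g(t)\,dt$ over scalar $a$ with $\|a\|_{p'}\le1$.

For $\rho\in\cR$ define $k(t)v:=e^{-\la t}K^j(\rho v)(t)$. This kernel is positive, strongly continuous and exponentially decaying, and $\int k(t)v\,dt=\hat\rho(\la)H(\la)^jv$. If $w\in C_c^\infty(\R;V)$ and $g=e^{-\la\cdot}w$, then $e^{-\la\cdot}K^j(\rho*w)=k*g$. Minkowski's inequality gives
\[
[k*g]\le\int k(s)[g]\,ds=\hat\rho(\la)H(\la)^j[g].
\]
Take norms and let $\rho\to\delta_0$.
\end{proof}

Let $\cM_\la$ be the convolution algebra of scalar Radon measures $m$ on $[0,\infty)$ with finite norm $\int e^{-\la t}|m|(dt)$. It is a commutative unital Banach algebra.

\begin{lemma}\label{CH}
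Suppose that the range $W$ of $P$ has dimension $n<\infty$. Let $\la>\omega_0(A)$ and $r(H(\la))<1$. Then $K$ acts on $\cS(W)$ by convolution with a matrix $\kappa\in\cM_\la^{n\times n}$. There are $c_0,\dots,c_{n-1}\in\cM_\la$, independent of $\xi$ and $\rho$, such that in Lemma~\ref{loop}
\begin{equation}\label{finite}
\rho*y=\sum_{j=0}^{n-1}c_j*\kappa^{j}*Pz_0,\qquad \rho*z=z_0+\sum_{j=0}^{n-1}c_j*z_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in V_+$, $v^*\in V^*_+$ and $j\ge1$. The functional $\psi\mapsto\langle K^j(\psi v)(0),v^*\rangle$ is positive on $C_c^\infty(\R)$, so it is a Radon measure. By causality and translation invariance, there is a positive measure $m$ on $[0,\infty)$ with $\langle K^j(\psi v),v^*\rangle=m*\psi$ for $\psi\in\cS(\R)$. Taking Laplace transforms for one $\psi\in\cR$ gives $\|m\|_{\cM_\la}=\langle H(\la)^jv,v^*\rangle$.

Fix a basis of $W$ and extend its coordinate functionals to $V$. Split these vectors and functionals into positive and negative parts. This yields the matrix $\kappa$ and the bound $\|\kappa^j\|\le C\|H(\la)^j\|$ for its convolution powers. Hence $I-\kappa$ is invertible in $\cM_\la^{n\times n}$, and its determinant is invertible in $\cM_\la$. The Cayley--Hamilton theorem over this commutative ring, applied to $I-\kappa$, gives $(I-\kappa)^{-1}=\sum_{j<n}c_j*\kappa^j$.

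The second identity in \eqref{loopeq} shows that $\rho*y\in\cS(W)$, and solving it gives the first formula in \eqref{finite}. No growth condition is needed, since all supports are bounded on the left. Apply $Z$ and use $ZK^jPz_0=z_{j+1}$ to obtain the second formula.
\end{proof}

\section{Main results}\label{S4}

\subsection{Well-posedness}
Fix any $\tau>h$ and consider the following conditions.
\begin{itemize}
\item[(H1)] $P$ is $L^p$-admissible.
\item[(H2)] $\|(Zw)(\tau)\|\le C\|w\|_{L^p(0,\tau;V)}$ for $w\in\cS_0(V)$.
\item[(H3)] $K$ extends from $\cS_0(V)$ to a bounded operator $K_\tau$ on $L^p(0,\tau;V)$, and $r(K_\tau)<1$.
\end{itemize}

\begin{theorem}\label{T1}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] If {\rm(H1)--(H3)} hold, then $\fA$ generates a positive C$_0$-semigroup $\fT$ on $\cX_p$. In particular, \eqref{BDE} has a unique mild solution $z=[\fT(\cdot)\xi]_1\in C(\R_+;X)$ for every $\xi\in\cX_p$, and $z\ge0$ if $\xi\ge0$.
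\item[(b)] If $\fA$ is a generator, then {\rm(H1)} holds. Moreover, for every $\eps\in(0,h]$, conditions {\rm(H2)} and {\rm(H3)} hold with $\mu$ replaced by its restriction to $[\eps,h]$.
\item[(c)] Suppose that $p=1$ or that $\mu$ vanishes near zero. Then $\fA$ is a generator if and only if {\rm(H1)--(H3)} hold.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By (H1), the map $g\mapsto PT(\cdot)g$ has a continuous extension $\Psi:X\to L^p_{loc}(\R_+;V)$. By density, $P(T*(\rho g))=\rho*\Psi g$ for all $g\in X$.

Let $\xi=(f,\varphi)\in D(\fA^2)$, and let $z,x,y$ belong to the classical solution. By \eqref{loopeq}, we have $\rho*z=T*(\rho f)+\Phi u$ with $u=\rho*(N\varphi+My)$. Since $|u|\le M(\rho*|x|)$,
\begin{equation}\label{mod}
|\rho*z|\le T*(\rho|f|)+Z(\rho*|x|),\qquad|\rho*y|\le\rho*\Psi|f|+K(\rho*|x|).
\end{equation}
Put $\delta:=\tau-h$. The function $\rho*|x|$ vanishes on $(-\infty,-h]$, and $(-h,\delta)$ has length $\tau$. So (H3) and translation invariance allow us to let $\rho\to\delta_0$, and we get
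\begin{equation}\label{renewal}
|y|\le\Psi|f|+K|\varphi|+K|y|
\end{equation}
on $(0,\delta)$. The first two terms on the right have $L^p$-norm at most $C\|\xi\|$. By causality, $r(K_\delta)\le r(K_\tau)<1$, so $I-K_\delta$ has a positive inverse. Hence $\|y\|_{L^p(0,\delta;V)}\le C\|\xi\|$. Now (H2) and the first inequality in \eqref{mod} give, as $\rho\to\delta_0$,
\[
\|z(t)\|\le C\|f\|+C\|x\|_{L^p(-h,\delta;V)}\le C\|\xi\|,\qquad0<t\le\delta .
\]
Lemmas~\ref{apriori} and \ref{respos} finish the proof of (a).

(b) For $\xi=(f,0)$ with $f\in D(A)$ we have $Pz_0=\rho*PT(\cdot)f$. By \eqref{dom}, applied to $|\xi|$, its $L^p$-norm on any bounded interval is at most $C\|f\|$. Letting $\rho\to\delta_0$ gives (H1).

Let $M^\eps,Z^\eps,K^\eps$ be the operators of the restricted measure. First let $w\in C_c^\infty((a-\eps,a);V)$ for some $a\in\R$, and take $\xi=(0,\varphi)$ with $\varphi:=|w(a+\cdot)|$. Since $M^\eps\varphi$ vanishes on $(-\infty,0]$,
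\[
|(M^\eps w)(a+\cdot)|\le M^\eps\varphi\le N\varphi .
\]
It follows that
\[
|(\rho*Z^\eps w)(a+\cdot)|\le z_0,\qquad|(\rho*K^kK^\eps w)(a+\cdot)|\le Pz_k .
\]
Use \eqref{dom} and let $\rho\to\delta_0$. We obtain
\[
\sup_{t\le a+\tau}\|(Z^\eps w)(t)\|+\Big\|\sum_{k=0}^mK^kK^\eps w\Big\|_{L^p(-\infty,a+\tau;V)}\le C\|w\|_p ,
\]
where $C$ does not depend on $a$, $\eps$ or $m$.

Now let $w\in\cS_0(V)$. Cover $[0,\tau]$ by $J\le4\tau/\eps$ open intervals of length $\eps$ with positive right endpoints. Given $\sigma>0$, choose smooth $\chi_i\ge0$, compactly supported in these intervals and vanishing beyond $\tau+\sigma$, such that $\sum\chi_i\le1$, with equality on $[0,\tau]$. Then $\sum_i\|\chi_iw\|_p\le J^{1/p'}\|w\|_{L^p(0,\tau+\sigma;V)}$. Apply the last estimate to each $\chi_iw$, use causality, and let $\sigma\to0$. This gives
\begin{equation}\label{trunc}
\|(Z^\eps w)(\tau)\|+\Big\|\sum_{k=0}^mK^kK^\eps w\Big\|_{L^p(0,\tau;V)}\le C\eps^{-1/p'}\|w\|_{L^p(0,\tau;V)}.
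\end{equation}
The case $m=0$ shows that $Z^\eps$ satisfies (H2) and that $K^\eps_\tau$ is bounded. This operator delays supports by at least $\eps$, so it is nilpotent.

(c) If $\mu$ vanishes near zero, combine (a) and (b). If $p=1$, the constant in \eqref{trunc} is independent of $\eps$. As $\eps\to0$, we have $M^\eps w\to Mw$ locally uniformly with all derivatives. By \eqref{Phi}, the estimate \eqref{trunc} therefore holds with $Z,K$ in place of $Z^\eps,K^\eps$. This gives (H2), and (H3) follows from \eqref{neumann}.
\end{proof}

\begin{corollary}\label{C1}
If $(A,B,P)$ is $L^p$-well-posed, then {\rm(H1)--(H3)} hold for every $\mu$ as in Assumption~\ref{ass}. Conversely, suppose that $\mu(\{a\})\ge cI$ for some $a\in(0,h]$ and $c>0$. If $\fA$ is a generator, then $(A,B,P)$ is $L^p$-well-posed.
\end{corollary}

\begin{proof}
For a well-posed triple, (H1), (H2) and the boundedness of $K_\tau$ are immediate. Divide $(0,\tau)$ into $j$ equal intervals. Then $K_\tau$ is block triangular with diagonal blocks $K_{\tau/j}$, so
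\[
r(K_\tau)\le\|K_{\tau/j}\|\le C_\tau|\mu|((0,\tau/j])\to0\qquad(j\to\infty).
\]
For the converse, we have $0\le c\,(\Phi u)(\cdot-a)\le Z^\eps u$ for $0\le u\in\cS_0(V)$ and $\eps=a$. Theorem~\ref{T1}(b) holds for every $\tau>h$. With causality and translation invariance, it gives \eqref{admP}, and also \eqref{admB} and \eqref{admF} for $u\ge0$. For general $u$, use $|\rho*u|\le\rho*|u|$ and let $\rho\to\delta_0$.
\end{proof}

\begin{remark}
Thus Theorem~\ref{T1}(a) contains \cite[Thm.~4.1]{EL}. The smallness of $|\mu|$ near zero is already used in \cite[Cor.~4.1]{EL}, and a Weiss--Staffans theorem without regularity is given in \cite{ABE}. The new points are that \eqref{admB} and \eqref{admF} are no longer required, and the converse statements.
\end{remark}

If $p>1$ and the support of $\mu$ reaches zero, then (H2) can fail although $\fA$ is a generator; see Example~\ref{Epower}. For outputs of finite rank, the next theorem settles this case as well.

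\begin{theorem}\label{T2}
Let Assumption~\ref{ass} hold, let $P$ have rank $n<\infty$, and fix $\delta>0$. Then $\fA$ generates a C$_0$-semigroup on $\cX_p$ if and only if there is $C$ such that the functions \eqref{zk} satisfy
\begin{equation}\label{passages}
\|Pz_0\|_{L^p(0,\delta;V)}+\max_{0\le k\le n}\ \sup_{0\le t\le\delta}\|z_k(t)\|\le C\|\xi\|
\end{equation}
for all $0\le\xi\in\cX_p$ and $\rho\in\cR$. The semigroup is then positive.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{dom}. Conversely, by linearity \eqref{passages} extends to all $\xi$. Choose $\la$ with $\|H(\la)\|<1$, and apply Lemma~\ref{CH} to the classical solution starting at $\xi\in D(\fA^2)$. The measures in \eqref{finite} have finite variation on $[0,\delta]$, and the functions there vanish on $(-\infty,0]$. Hence
\[
\|\rho*y\|_{L^p(0,\delta;V)}+\sup_{0\le t\le\delta}\|(\rho*z)(t)\|\le C\|\xi\|,
\]
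uniformly in $\rho$. Let $\rho\to\delta_0$ and apply Lemmas~\ref{apriori} and \ref{respos}.
\end{proof}

We next determine the boundary spaces for which (H3) can be omitted from Theorem~\ref{T1}(a).

\begin{theorem}\label{T3}
Let $1<p<\infty$ and let $V$ be a Banach lattice. The following are equivalent.
\begin{itemize}
\item[(i)] $V\cong L^p$.
\item[(ii)] For every system with boundary space $V$, conditions {\rm(H1)} and {\rm(H2)} imply that $\fA$ is a generator.
\item[(iii)] For every system with boundary space $V$ and $L\varphi=\varphi(-h)$, the $L^p$-admissibility of $B$ and $P$ implies that $\fA$ is a generator.
\end{itemize}
Moreover, {\rm(i)} implies {\rm(H3)}, and hence {\rm(ii)}, for all $1\le p<\infty$.
\end{theorem}

\begin{proof}
Assume (i). The norm of $L^p_\la(0,\tau;V)$ is equivalent to that of $L^p(0,\tau;V)$. So Lemma~\ref{weis} shows that $K_\tau$ is bounded and that $r(K_\tau)\le c_V\|H(\la)\|$, which tends to zero as $\la\to\infty$. This proves (H3) and (ii). Since admissibility of $B$ implies (H2), statement (ii) implies (iii).

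Suppose that (i) fails. For $m\ge1$, let $\nu_m$ be the measure of Proposition~\ref{PA} with $\Gamma=4^m$. Consider the transport system
\begin{gather*}
X=L^p(0,1;V),\qquad D(A_m)=W^{1,p}(0,1;V),\qquad A_mf=-f',\\
Gf=f(0),\qquad Pf=\sum_{m\ge1}2^{-m}\int\nu_m(ds)f(s).
\end{gather*}
We have $|f(s)|\le|f(0)|+\int_0^1|f'|$ in $V$, and $\|\nu_m(\R)\|\le1$. So the series for $P$ converges in $\cL(D(A_m),V)$. The semigroup is the right shift and $D_\la v=e^{-\la\cdot}v$, so Assumption~\ref{ass} holds.

Here $(\Phi u)(t)=u(t-\cdot)$, and thus $B$ is $L^p$-admissible. For $f\in D(A)$, let $g(s):=f(-s)$ on $(-1,0)$ and $g:=0$ elsewhere. Then $PT(t)f=\sum_m2^{-m}(\nu_m*g)(t)$ for $t>0$, so $P$ is $L^p$-admissible by \eqref{hankel}.

On the other hand, $P\Phi u\ge2^{-m}\nu_m*u\ge0$ for $0\le u\in\cS_0(V)$. By \eqref{toeplitz} and density, the constant $C_1$ in \eqref{admF} would have to be at least $2^m$ for every $m$. So the triple is not $L^p$-well-posed. By Corollary~\ref{C1}, $\fA$ is not a generator for $L\varphi=\varphi(-h)$, and (iii) fails.
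\end{proof}

\begin{remark}
By Corollary~\ref{C1}, Theorem~\ref{T3} has a form without delays. For $1<p<\infty$, the input-output estimate \eqref{admF} follows from \eqref{admP} and \eqref{admB} for all positive boundary systems with boundary space $V$ if and only if $V\cong L^p$.
\end{remark}

\subsection{Stability}
The spectral bound of $\fA$ is described in \cite[Thm.~4.2]{EL} and \cite[Prop.~3.1]{EM}. On a general Banach lattice it need not equal the growth bound, so we estimate the latter directly.

\begin{theorem}\label{T4}
Let Assumption~\ref{ass} hold. Suppose that either
\begin{itemize}
\item[(a)] $V\cong L^p$, and {\rm(H1)} and {\rm(H2)} hold; or
\item[(b)] $P$ has finite rank, and $\fA$ is a generator.
\end{itemize}
Then, for every $\la\in\R$,
\[
\omega_0(\fA)<\la\quad\Longleftrightarrow\quad\omega_0(A)<\la\ \text{ and }\ r(H(\la))<1 .
\]
In particular, $\fT$ is uniformly exponentially stable if and only if $\omega_0(A)<0$ and $r(H(0))<1$.
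\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\omega_0(\fA)<\la$. For $\xi=(f,0)\ge0$, \eqref{dom} gives $T(t)f\le z(t)$. Hence $\omega_0(A)<\la$.

Let $w\in V_+$ and choose $\beta>\la$ with $\|H(\beta)\|<1$. Put
\[
v_\beta:=(I-H(\beta))^{-1}w,\qquad\xi_\beta:=(D_\beta\hat\mu(\beta)v_\beta,\ e_\beta v_\beta),\qquad(f,\varphi):=\xi_\beta+(\beta-\la)R(\la,\fA)\xi_\beta .
\]
Then $(f,\varphi)\ge0$, and
\[
A_mf=\la f,\qquad\varphi'=\la\varphi,\qquad Gf=L\varphi,\qquad\varphi(0)=Pf+w .
\]
So $v:=\varphi(0)\ge0$ satisfies $v=H(\la)v+w$, whence $\sum_{k\le m}H(\la)^kw\le v$ for all $m$. The uniform boundedness principle and \eqref{neumann} give $r(H(\la))<1$.

\emph{Sufficiency.} The two conditions persist when $\la$ is slightly decreased, because $H$ is norm continuous and the spectral radius is upper semicontinuous. So it is enough to prove $\omega_0(\fA)\le\la$, and this follows from
\begin{equation}\label{goal}
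\|y\|_{L^p_\la(\R_+;V)}+\sup_{t\ge0}e^{-\la t}\|z(t)\|\le C\|\xi\| .
\end{equation}

In case (a), summing (H1) over consecutive intervals shows that $\Psi$ maps $X$ boundedly into $L^p_\la(\R_+;V)$. By Lemma~\ref{weis}, $\sum_j\|K^j\|<\infty$ on $L^p_\la(\R;V)$. Thus \eqref{renewal} holds on every bounded interval $(0,t)$ and bounds $\|y\|_{L^p_\la(0,t;V)}$ by $C\|\xi\|$, uniformly in $t$.

Next fix $\omega\in(\omega_0(A),\la)$. If $w$ is smooth and supported in $(a,a+\tau-h)$, then $Mw$ vanishes on $[a+\tau,\infty)$. There, $(Zw)(t)=T(t-a-\tau)(Zw)(a+\tau)$. Together with (H2), this gives $\|(Zw)(t)\|\le Ce^{\omega(t-a)}\|w\|_p$ for $t\ge a$. Using a partition of unity with equally spaced supports and summing a geometric series, we get
\[
\|(Zw)(t)\|\le Ce^{\la t}\|w\|_{L^p_\la(\R;V)},\qquad w\in\cS(V).
\]
Inserting this in \eqref{mod} and letting $\rho\to\delta_0$ proves \eqref{goal}.

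In case (b), let $\fA_\gamma$ be the operator obtained by replacing $P$ with $\gamma P$, where $0\le\gamma\le1$. Its terms \eqref{zk} are $\gamma^kz_k$, so it generates a semigroup $\fT_\gamma$ by Theorem~\ref{T2}. For large $\beta$, \eqref{resolvent} shows that $R(\beta,\fA_\gamma)$ is a power series in $\gamma$ with positive coefficients. The same is true of its powers, so
\[
R(\beta,\fA_\gamma)^m\le R(\beta,\fA_0)^m+\gamma R(\beta,\fA)^m .
\]
The exponential formula gives $0\le\fT_\gamma(t)\le\fT_0(t)+\gamma\fT(t)$.

For $\gamma=0$ and $t\ge h$, we have $x_t=0$ and $z(t)=T(t-h)z(h)$. Hence $\|\fT_0(t_0)\|<e^{\la t_0}$ for some $t_0>0$. The same inequality then holds for $\fT_\gamma(t_0)$ with some $\gamma>0$, so that $\omega_0(\fA_\gamma)<\la$. Applying \eqref{dom} to this $\fA_\gamma$ and to $|\xi|$, we obtain
\[
\|Pz_0\|_{L^p_\la(\R_+;V)}+\max_{0\le k\le n}\ \sup_{t\ge0}e^{-\la t}\|z_k(t)\|\le C\|\xi\|,
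\]
uniformly in $\rho\in\cR$, where $n$ is the rank of $P$. Since $r(H(\la))<1$, the measures in \eqref{finite} can be taken in $\cM_\la$. Letting $\rho\to\delta_0$ in \eqref{finite} gives \eqref{goal}.
\end{proof}

\section{Application}\label{S5}

Let $\mu$ be a finite positive measure on $(0,h]$. Consider a rod whose boundary temperature is set by past readings of an interior sensor:
\begin{equation}\label{heat}
\partial_tz(t,x)=\partial_x^2z(t,x)-z(t,x)\quad(x>0),\qquad z(t,0)=\int_{(0,h]}z(t-s,1)\,\mu(ds).
\end{equation}
We take $X=L^1(0,\infty)$, $V=\R$, $A_mf=f''-f$ on $W^{2,1}(0,\infty)$, $Gf=f(0)$ and $Pf=f(1)$. Then $\omega_0(A)\le-1$ and $(D_\la v)(x)=e^{-x\sqrt{\la+1}}v$, so Assumption~\ref{ass} holds. Put
\[
q(t):=\frac{e^{-t}}{\sqrt{\pi t}},\qquad m(t):=\frac{e^{-t-1/(4t)}}{\sqrt{4\pi t^3}}\qquad(t>0).
\]
Their Laplace transforms are $(\la+1)^{-1/2}$ and $e^{-\sqrt{\la+1}}$. Lemma~\ref{open} gives
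\[
\|(\Phi u)(t)\|_X=(q*u)(t),\qquad P\Phi u=m*u\qquad\text{for }0\le u\in\cS(\R).
\]
The Dirichlet heat kernel gives
\[
PT(t)f=\frac{q(t)}2\int_0^\infty\big(e^{-(x-1)^2/(4t)}-e^{-(x+1)^2/(4t)}\big)f(x)\,dx .
\]
Thus $B$ is $L^p$-admissible if and only if $q\in L^{p'}$, that is, $p>2$. Also $P$ is $L^p$-admissible if and only if $q\in L^p$, that is, $p<2$. For the necessity in the last statement, let $f$ concentrate at $x=1$ and use Fatou's lemma. So there is no $p$ for which the hypotheses of \cite[Thm.~4.1]{EL} hold.

\begin{proposition}\label{Pheat}
For $0<t\le1$ and $0<\theta<h$, let
\[
b_t(\theta):=\int_{(\theta,\theta+t)}(\theta+t-s)^{-1/2}\,\mu(ds).
\]
The operator $\fA$ of \eqref{heat} generates a C$_0$-semigroup on $L^1(0,\infty)\times L^p(-h,0)$ if and only if
\begin{equation}\label{heatcond}
p<2\qquad\text{and}\qquad\sup_{0<t\le1}\|b_t\|_{L^{p'}(0,h)}<\infty .
\end{equation}
In that case, the semigroup is uniformly exponentially stable if and only if $\mu((0,h])<e$.
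\end{proposition}

\begin{proof}
We apply Theorem~\ref{T2} with $n=1$ and $\delta=1$. By Tonelli's theorem, for $\varphi\ge0$ and $0<t\le1$, the number $(q*N\varphi)(t)$ lies between two positive absolute multiples of $\int_0^hb_t(\theta)\varphi(-\theta)\,d\theta$.

Suppose that $\fA$ is a generator. Then (H1) holds, so $p<2$. For $f=0$ and continuous $\varphi\ge0$ on $[-h,0]$, we have $\|z_0(t)\|=(\rho*q*N\varphi)(t)$, and $q*N\varphi$ is continuous. Letting $\rho\to\delta_0$ in \eqref{passages} and using duality gives \eqref{heatcond}.

Conversely, assume \eqref{heatcond} and let $\xi\ge0$. Then $q*N\varphi\le C\|\varphi\|_p$ on $[0,1]$, which bounds $z_0$. Next,
\[
0\le Pz_0\le\tfrac12\|f\|\,\rho*q+m*\rho*N\varphi ,
\]
which bounds $Pz_0$ in $L^p$. Finally, $(q*q)(t)=e^{-t}$, so on $[0,1]$
\[
\|z_1(\cdot)\|=q*\mu*Pz_0\le\tfrac12\|f\|\,\mu*\rho*(q*q)+\mu*m*\rho*(q*N\varphi)\le C\|\xi\| .
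\]
This proves \eqref{passages}. The stability statement follows from Theorem~\ref{T4}(b), since $H(0)=e^{-1}\mu((0,h])$.
\end{proof}

\begin{example}
If $\mu(\{a\})>0$, then $b_t(\theta)\ge\mu(\{a\})(\theta+t-a)^{-1/2}$ on $(a-t,a)$ for small $t$. This function is not in $L^{p'}$ when $p<2$. So $\fA$ is not a generator for any $p$.
\end{example}

\begin{example}
Suppose that $\mu(I)\le C|I|^d$ for all intervals $I$, where $0<d\le1$. Interpolating between $L^1$ and $L^\infty$ gives $\|\mu*\one_{(0,\ell)}\|_{p'}\le C\ell^{1/p'+d/p}$. A dyadic decomposition of $t^{-1/2}$ then gives
\[
\|b_t\|_{p'}\le C\sum_{j\ge0}2^{j(1/2-1/p'-d/p)} .
\]
Hence $\fA$ is a generator if $1\le p<2$ and $p>2(1-d)$. For the middle-thirds Cantor measure, it is a generator exactly when $1\le p<2$.
\end{example}

\begin{example}\label{Epower}
Let $\mu(ds)=s^{\alpha-1}ds$ with $0<\alpha<1$, and let $1\le p<2$. Then $b_t(\theta)\le Ct^{1/2}(\theta+t)^{\alpha-1}$, and the reverse inequality holds with another constant when $\theta+t\le h$. Put $\alpha_0:=1/p-1/2$.

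For small $t$, the norm of $b_t$ in $L^{p'}(0,t)$ is at least $ct^{\alpha-\alpha_0}$. On the other hand, the norm of $t^{1/2}(\cdot+t)^{\alpha_0-1}$ in $L^{p'}(0,\infty)$ is finite and independent of $t$. So $\fA$ is a generator if and only if $\alpha\ge\alpha_0$.

Condition (H2) means here that $q*\mu\in L^{p'}(0,\tau)$. If $1<p<2$ and $\alpha=\alpha_0$, then $(q*\mu)(t)$ is comparable to $t^{-1/p'}$ near zero, and (H2) fails. The restriction in Theorem~\ref{T1}(c) therefore cannot be dropped.
\end{example}

\section{Conclusion}

For positive boundary delay equations, we have characterized generation by open-loop conditions in three cases: when $p=1$, when the delay measure vanishes near zero, and when the output has finite rank. Well-posedness of the undelayed triple is exactly what a pure point delay requires, whereas distributed delays can require much less. If none of the three cases applies, Theorem~\ref{T1} gives sufficient conditions and weaker necessary ones, but we do not have a characterization.

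\appendix
\section{A convolution property of \texorpdfstring{$L^p$}{Lp}-spaces}\label{App}

\begin{proposition}\label{PA}
Let $1<p<\infty$, let $V$ be a Banach lattice with $V\not\cong L^p$, and let $\Gamma>0$. There are a finitely supported measure $\nu$ on $(0,\frac12)$, whose values are positive operators on $V$, and a function $0\le w\in L^p(\R;V)$ supported in $(0,\frac12)$, such that $\|\nu(\R)\|\le1$ and
\begin{align}
\|\nu*g\|_{L^p(0,\infty;V)}&\le\|g\|_p\quad\text{for all $g\in L^p(\R;V)$ vanishing on $(0,\infty)$},\label{hankel}\\
\|\nu*w\|_p&>\Gamma\|w\|_p.\label{toeplitz}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that there are positive operators $S_1,\dots,S_n$ on $V$ with $\|\sum S_i\|\le1$ such that convolution with $\nu_0:=\sum_iS_i\delta_i$ has norm greater than $\Gamma$ on $L^p(\R;V)$.

Suppose not. Testing on $\one_{(0,1)}v$ and on $\sum_i\one_{(-i,1-i)}v_i$ shows that every such family satisfies
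\begin{equation}\label{tests}
\Big(\sum_i\|S_iv\|^p\Big)^{1/p}\le\Gamma\|v\|,\qquad\Big\|\sum_iS_iv_i\Big\|\le\Gamma\Big(\sum_i\|v_i\|^p\Big)^{1/p}.
\end{equation}
If the norm of $V$ were not order continuous, there would be a disjoint sequence with $0\le v_i\le v$ and $\|v_i\|\ge c>0$ \cite[Thm.~2.4.2]{MN}. Choose positive functionals $v_i^*$ of norm one with $\langle v_i,v_i^*\rangle=\|v_i\|$, and put $S_i:=\|v\|^{-1}\langle\,\cdot\,,v_i^*\rangle v_i$. Since $\sum_{i\le n}v_i\le v$, we have $\|\sum_{i\le n}S_i\|\le1$. But $\|S_iv\|\ge c^2/\|v\|$ for all $i$, which contradicts \eqref{tests} for large $n$.

So the norm is order continuous, and every band in $V$ is a projection band. Given disjoint $v_1,\dots,v_n$, apply \eqref{tests} to the projections onto the bands they generate. This yields
\[
\Gamma^{-1}\Big(\sum_i\|v_i\|^p\Big)^{1/p}\le\Big\|\sum_iv_i\Big\|\le\Gamma\Big(\sum_i\|v_i\|^p\Big)^{1/p}.
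\]
By Tzafriri's theorem, a Banach lattice that satisfies these inequalities for all finite disjoint families is lattice isomorphic to an $L^p$-space \cite[Sect.~1.b]{LT}. This contradiction proves the claim.

\emph{Step 2.} We average translates of $\nu_0$ without losing the lower bound. Choose a compactly supported $w_0\ge0$ with $\|\nu_0*w_0\|_p>\Gamma\|w_0\|_p$. Choose an interval $I$ of length $\ell\ge n$ that contains the supports of $w_0$ and $\nu_0*w_0$. For integers $b\ge1$ and $R>4^b$, put
\[
a_j:=4^j\ell,\qquad\nu:=\frac1b\sum_{j=1}^b\delta_{a_j}*\nu_0,\qquad w:=\sum_{k=1}^Rw_0(\cdot-k\ell).
\]
Then $\nu(\R)=\sum_iS_i$ and $\|w\|_p^p=R\|w_0\|_p^p$. On $I+k\ell$ with $4^b<k\le R$, the function $\nu*w$ equals $(\nu_0*w_0)(\cdot-k\ell)$. Hence
\[
\|\nu*w\|_p^p\ge(R-4^b)\|\nu_0*w_0\|_p^p .
\]
For each $b$, inequality \eqref{toeplitz} therefore holds once $R$ is large.

\emph{Step 3.} We choose $b$. Let $g$ vanish on $(0,\infty)$ and put $g_1:=\nu_0*g$. Then $\|g_1\|_p\le n\|g\|_p$, and $g_1$ vanishes on $(\ell,\infty)$. So, for $t>0$,
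\[
(\nu*g)(t)=\frac1b\sum_{j=1}^b\one_{[a_j/2,\,2a_j)}(t)\,g_1(t-a_j)+\frac1b\sum_{j=1}^b\one_{(0,\,a_j/2)}(t)\,g_1(t-a_j).
\]
The summands of the first term have disjoint supports, so this term has norm at most $b^{-1/p'}\|g_1\|_p$. The summands of the second term involve $g_1$ only on the disjoint intervals $(-a_j,-a_j/2)$. By the triangle and H\"older inequalities, this term has norm at most $b^{-1/p}\|g_1\|_p$. Since $1<p<\infty$, we can choose $b$ with $n(b^{-1/p'}+b^{-1/p})\le1$, and \eqref{hankel} follows.

Finally, translate $w$ so that its support lies in $(0,\infty)$. Then rescale time so that both $\nu$ and $w$ are supported in $(0,\frac12)$. These operations preserve $\nu(\R)$, \eqref{hankel} and \eqref{toeplitz}.
\end{proof}

\end{document}
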